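# Doubly robust inference beyond the quarter rate when both nuisance errors are nondifferential

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Existing corrections for doubly robust inference on an average treatment effect need one nuisance estimator to converge faster than $n^{-1/4}$. They assume, in effect, that this estimator is a nearly nondifferential measurement of its target. We ask what is possible when both estimators are nondifferential. Suppose that the true and fitted inverse propensity scores and outcome regressions are bounded. Among the treated, let the two true scores have densities bounded above and below on intervals, and let their joint density, divided by the product of its margins, have bounded derivatives up to order $\beta\geqslant1$ in each argument. If the fits have root mean squared errors at most $\epsilon_1$ and $\epsilon_2$ conditionally on their true values, we show that the minimax rate is
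$$n^{-1/2}+\epsilon_1^2\epsilon_2^2\max(\epsilon_1,\epsilon_2)^{\beta-1}.$$
A smooth departure from nondifferentiality of size $\kappa$ adds $\kappa\epsilon_1^2\epsilon_2^2$. Given the error bounds, the rate is attained by the value of a zero-sum game whose payoff is the augmented inverse probability weighted estimator. For $\kappa=0$, Wald intervals are valid when both errors are $o(n^{-1/(2\beta+6)})$. If the density ratio is also infinitely differentiable, one fixed version of the estimator gives valid intervals whenever both fits converge at some polynomial rate.

*Some key words*: Calibration; Doubly robust estimation; Measurement error; Minimax rate; Proximal causal inference.

## 1. INTRODUCTION

Doubly robust estimators are the usual way to combine machine learning with inference on an average treatment effect (Robins et al., 1994; Chernozhukov et al., 2018). Their bias is bounded by the product $\epsilon_1\epsilon_2$ of the errors in the fitted propensity score and outcome regression. If nothing is known about these errors except their sizes, the product cannot be improved (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024).

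Following van der Laan (2014), Benkeser et al. (2017) reduced the bias by regressing the residual from each fit on the fitted values from the other. Their Appendix A needs the regression of the outcome residual on both the fitted and the true propensity score to be close to its regression on the true score alone. Their Appendix B needs the mirror image of this condition. In the language of measurement error, each condition says that a fitted value is nearly nondifferential: once the true value is known, the fitted one says little more about the other residual.

Dukes et al. (2024), Bonvini et al. (2024) and van der Laan et al. (2024) developed this approach under comparable conditions. The bias becomes of order $\min(\epsilon_1^2,\epsilon_2^2)$, and Bonvini et al. proved a lower bound of that order in their model. One of the two fits must therefore still converge faster than $n^{-1/4}$. Other improvements on the product return to the covariates, using smoothness of the nuisance functions (Robins et al., 2008), the learner's hypothesis class (Gu et al., 2026; Gu, 2026), or a further learner fitted to the residuals (Chernozhukov & Shi, 2026).

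In the argument of Benkeser et al., the two conditions are used one at a time, according to which fit is accurate. We impose a joint version of them and study three questions.

1. Must one of the fits still converge faster than $n^{-1/4}$?
2. Can an estimator that sees the covariates only through the two fitted values have smaller bias than exact adjustment for those values?
3. What is the best rate available to any estimator?

The answer to question 1 is no. Under the conditions of § 2·3, calibration reduces the bias to the product of the squared errors, so rates faster than $n^{-1/8}$ are enough. The answer to question 2 is yes. Each fitted value can serve as an instrument for the other, and under exact nondifferentiality this lowers the required exponent to $1/(2\beta+6)$, where $\beta$ measures the smoothness of the dependence between the true scores. For question 3, we prove a matching lower bound, in the worst case over the fits, for estimators that see all the covariates. These gains come from a stronger assumption than those in earlier work, and we do not claim that every pair of learners satisfies it.

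Several ingredients are borrowed. That calibration makes one error act at second order is central to van der Laan et al. (2024), and small-error expansions are classical in measurement error theory (Chesher, 1991). Our population equations are the bridge equations of proximal causal inference (Miao et al., 2018; Kallus et al., 2021; Cui et al., 2024); see also McCaffrey et al. (2013) on weighting with error-prone covariates and Yang et al. (2022) on predictions as instruments. Here, however, the proxies need not be complete, and exact bridge functions for the latent variables need not exist. Trapping a target between the two sides of a minimax problem with a doubly robust payoff is an idea of Jiang & Huang (2020).

## 2. DOUBLY ROBUST ESTIMATION WITH ERROR-PRONE SCORES

### 2·1. *Notation and background*

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, where $A$ is binary and $0\leqslant Y\leqslant1$. Let $g_0(w)=\mathrm{pr}(A=1\mid W=w)$ and $\bar Q_0(w)=E(Y\mid A=1,W=w)$. The target is $\psi_0=E\{\bar Q_0(W)\}$. Results for the average treatment effect follow when the conditions hold in each arm. We write $P_0f$ for an expectation and $P_nf$ for a sample average.

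The fits $g_n$ and $\bar Q_n$ come from an independent sample and are treated as fixed. We assume throughout that $\bar Q_n\in[0,1]$ and $g_0,g_n\in[1/B,1]$ for a known $B\geqslant3$. The true and fitted scores are
$$X_1=1/g_0(W),\quad X_2=\bar Q_0(W),\qquad S_1=1/g_n(W),\quad S_2=\bar Q_n(W),$$
and all four lie in $J=[0,B]$.

Let $E_{\rm t}$ and $\|\cdot\|_{\rm t}$ denote expectation and the $L^2$-norm given $A=1$, and let $p=\mathrm{pr}(A=1)\geqslant1/B$. Under $E_\otimes$, the pairs $(S_1,X_1)$ and $(S_2,X_2)$ are drawn independently from their distributions among the treated. The norm $\|\cdot\|_2$ refers to Lebesgue measure, and $H^\ell$ is the Sobolev space of functions with $\ell$ square-integrable derivatives.

For a pair $f=(f_1,f_2)$ of bounded functions on $J$, replace $S_j$ by $S_j+f_j(S_j)$ and put
$$D_f=A\{S_1+f_1(S_1)\}\{Y-S_2-f_2(S_2)\}+S_2+f_2(S_2),\qquad e_j=S_j+f_j(S_j)-X_j .$$
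The usual augmented inverse probability weighted estimator is $P_nD_{(0,0)}$. Conditioning on $W$ gives
$$P_0D_f-\psi_0=-p\,E_{\rm t}(e_1e_2).\tag{1}$$
The nonparametric efficient influence function is $D^*=AX_1(Y-X_2)+X_2-\psi_0$.

### 2·2. *The reduced-dimension regressions*

For working functions $\bar Q$ and $g$, Benkeser et al. (2017) use the univariate regressions
$$\bar Q_{0,r}=E\{Y-\bar Q(W)\mid A=1,\,g(W)\},\qquad g_{2,0,r}=E\{A/g(W)-1\mid\bar Q(W)\}.\tag{2}$$
Their estimator solves one score equation involving each regression.

These regressions have another interpretation. The map $f\mapsto P_0D_f$ is affine in each component. Its derivatives in $f_1$ and $f_2$ vanish in every direction exactly when
$$E\{Y-S_2-f_2(S_2)\mid A=1,S_1\}=0,\qquad E[A\{S_1+f_1(S_1)\}-1\mid S_2]=0.\tag{3}$$
Thus the regressions (2) are, up to weights and signs, the two gradients of a game with payoff $P_0D_f$. Equations (3) are also bridge equations, with $S_1$ as the treatment proxy and $S_2$ as the outcome proxy. Our estimator will be the value of a constrained version of this game.

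### 2·3. *Jointly nondifferential errors*

For a function $c(s_1,x_1,s_2,x_2)$ on $J^4$, let $\|c\|_{\rm mix}$ be the largest supremum norm among $c$, its first partial derivatives, and its second partial derivatives involving one variable from each pair. All of these are required to be continuous. Fix an integer $\beta\geqslant1$ and a constant $L\geqslant2$.

*Condition* 1. For $j=1,2$, we have $E_{\rm t}\{(S_j-X_j)^2\mid X_j\}\leqslant\epsilon_j^2$ almost surely, where $0<\epsilon_j\leqslant1$.

*Condition* 2. Among the treated, $X_j$ takes values in a closed interval $I_j\subset J$, on which it has a density between $1/L$ and $L$.

*Condition* 3. Among the treated, the joint distribution of $(S_1,X_1)$ and $(S_2,X_2)$ has density
$$c=c_0(x_1,x_2)+c_1(s_1,x_1,s_2,x_2)$$
with respect to the product of the distributions of the two pairs. The derivatives $\partial_1^i\partial_2^kc_0$, for $0\leqslant i,k\leqslant\beta$, are continuous and bounded by $L$ on $J^2$, and $\|c_1\|_{\rm mix}\leqslant\kappa$ for some $\kappa\in[0,L]$.

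When $\kappa=0$, the sequence $S_1,X_1,X_2,S_2$ is a Markov chain, and we call the errors exactly nondifferential. In that case $E_{\rm t}(Y-S_2\mid S_1,X_1)$ depends only on $X_1$, and $E(AS_1-1\mid S_2,X_2)$ depends only on $X_2$. These are exact forms of the two conditions of Benkeser et al., with the fits standing in for their limits. When $\kappa>0$, the first of these regressions is Lipschitz in $(S_1,X_1)$, which is the kind of property assumed by Bonvini et al. (2024).

Condition 3 goes beyond the earlier conditions by restricting the two errors jointly and by excluding true scores that are functions of one another. It imposes no smoothness on $g_0$ or $\bar Q_0$ as functions of $w$, or on the distribution of $S_j$ given $X_j$. The fits may be biased, discrete, heteroscedastic or miscalibrated.

For example, suppose that $W$ consists of two blocks, with $g_0$ and $g_n$ using the first and $\bar Q_0$ and $\bar Q_n$ using the second. Suppose also that, among the treated, the blocks have joint density $c_0(X_1,X_2)$ relative to the product of their distributions, with $c_0$ smooth as above. Then Condition 3 holds with $\kappa=0$ for every such pair of learners, whatever the dimensions of the blocks.

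## 3. INFERENCE BEYOND THE QUARTER RATE

### 3·1. *Existing construction: calibration*

Measure the calibration error of an updated score by
$$\tau(e_j)=\sup\big[\,|E_{\rm t}\{e_j\chi(S_j)\}|:\|\chi\|_{H^1(J)}\leqslant1\,\big].$$
The next result needs neither Condition 1 nor Condition 2.

**Proposition 1.** *Suppose that the two pairs have a joint density $c$ relative to the product of their distributions among the treated, with $\|c\|_{\rm mix}<\infty$. Then, for every bounded $f$,*
$$|P_0D_f-\psi_0|\leqslant5B\,\|c\|_{\rm mix}\prod_{j=1}^2\big\{\tau(e_j)+\|S_j-X_j\|_{\rm t}\,\|e_j\|_{\rm t}\big\}.$$

Exact calibration replaces $S_j$ by $E_{\rm t}(X_j\mid S_j)$, that is, by $1/E(A\mid S_1)$ and $E(Y\mid A=1,S_2)$. It gives $\tau(e_j)=0$ and $\|e_j\|_{\rm t}\leqslant\|S_j-X_j\|_{\rm t}$. The bias is then bounded by a multiple of the product of the two mean squared errors, where earlier analyses give their minimum. The example in § 5 shows that calibration alone does no better, however smooth $c$ may be.

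### 3·2. *Novel saddle-point construction*

What calibration leaves behind is attenuation due to the variance of $X_j$ given $S_j$. This variance cannot be seen from $S_j$ alone, but it affects the residuals of the equations (3). We therefore allow a little miscalibration and use it to reduce those residuals.

Define the observable quantities
$$Z_1(f_1)=A\{S_1+f_1(S_1)\}-1,\qquad Z_2(f_2)=A\{S_2+f_2(S_2)-Y\}.$$
They satisfy $P_0\{Z_j(f_j)\chi(S_j)\}=pE_{\rm t}\{e_j\chi(S_j)\}$. Let
$$\mathcal B(r)=\{u\in H^1(J):\|u\|_2\leqslant r,\ \|u'\|_2\leqslant1\}.$$
Given radii $r_1,r_2>0$, the estimator is constructed as follows.

*Step* 1. For $j=1,2$, let $\mathcal F_j$ be the set of $f_j\in\mathcal B(r_j)$ such that
$$|P_n\{Z_j(f_j)\chi(S_j)\}|\leqslant r_j^2\,\|\chi\|_{H^1(J)}\quad\text{for all }\chi\in H^1(J).$$
If this set is empty, put $\mathcal F_j=\{0\}$.

*Step* 2. Compute
$$\psi_n=\inf_{f_2\in\mathcal F_2}\ \sup_{f_1\in\mathcal F_1}P_nD_f .$$

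*Step* 3. Set $\sigma_n^2=P_n\{(D_{(0,0)}-\psi_n)^2\}$.

Step 2 is a convex–concave problem in the values of $f_1$ and $f_2$ at the observed scores. Its proof of validity is in Appendix B.

**Theorem 1.** *There are constants $K\geqslant1$ and $C$, depending only on $(B,L,\beta)$, with the following property. Suppose that Conditions 1–3 hold and that $K\epsilon_j\leqslant r_j\leqslant K$ for $j=1,2$. Then, with probability at least $1-C\sum_j(nr_j^4)^{-1}$,*
$$|\psi_n-\psi_0-P_nD^*|\leqslant Cb+\Delta_n,\qquad b=r_1^2\epsilon_2^2(\kappa+\epsilon_2^{\beta-1})+r_2^2\epsilon_1^2(\kappa+\epsilon_1^{\beta-1}),$$
*where $E(\Delta_n^2)\leqslant C(r_1+r_2)/n$.*

*The inequality in Condition 1 may be replaced by $B\,E_{\rm t}|S_j-X_j|\leqslant\epsilon_j^2$. If Condition 3 is dropped, the conclusion holds with $b=r_1\epsilon_2+r_2\epsilon_1$.*

Write
$$\rho=\epsilon_1^2\epsilon_2^2\{\kappa+\max(\epsilon_1,\epsilon_2)^{\beta-1}\}.$$

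**Corollary 1.** *Fix $(B,L,\beta)$, and let $P_0$, the fits, $\epsilon_1$, $\epsilon_2$ and $\kappa$ vary with $n$.*

(a) *Under Conditions 1–3, for each $\alpha\in(0,1)$ there are constants $M$ and $C_\alpha$, depending only on $(\alpha,B,L,\beta)$, such that the choice $r_j=\max(K\epsilon_j,Mn^{-1/4})$ gives*
$$\mathrm{pr}\{|\psi_n-\psi_0|>C_\alpha(n^{-1/2}+\rho)\}\leqslant\alpha\qquad(n\geqslant M^4).$$

(b) *Under Conditions 1–3, suppose that $\epsilon_1,\epsilon_2\to0$ and $\rho=o(n^{-1/2})$. Use the radii in* (a) *with $M=\min\{n^{1/8},\max(\epsilon_1,\epsilon_2)^{-1/2}\}$. Then*
$$\psi_n=\psi_0+P_nD^*+o_p(n^{-1/2}),\qquad n^{1/2}(\psi_n-\psi_0)/\sigma_n\to N(0,1)\ \text{in distribution}.\tag{4}$$

(c) *Suppose that Conditions 2 and 3 hold with $\kappa=0$, and let $a\geqslant1/(2\beta+2)$. If, for both $j$, Condition 1 holds with $\epsilon_j=O(n^{-a})$, or if $E_{\rm t}|S_j-X_j|=O(n^{-2a})$ for both $j$, then* (4) *holds with $r_1=r_2=1/\log n$.*

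In cases (b) and (c), the interval $\psi_n\pm z_{1-\alpha/2}\sigma_nn^{-1/2}$ has asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. The estimator in (c) uses no knowledge of $a$, $\beta$ or $L$. If $c_0$ is infinitely differentiable, it therefore works whenever both mean absolute errors decay polynomially, however slowly.

The independent training sample can be avoided by cross-fitting. If the conditions hold on each of a fixed number of equal folds with probability tending to one, averaging the foldwise expansions gives (4) for the whole sample.

## 4. LIMITS TO INFERENCE

The next result allows the estimator to use all of $W$. It is proved in Appendix C.

**Theorem 2.** *Let $W=(W_1,W_2,W_3)\in[2,3]\times[0,1]\times[0,1)$, $g_n(w)=1/w_1$ and $\bar Q_n(w)=w_2$. There is $\gamma>0$, depending only on $(B,L,\beta)$, with the following property. For every $n$, all $\epsilon_1,\epsilon_2\in(0,1]$, every $\kappa\in[0,L]$ and every estimator $\tilde\psi_n$, some $P_0$ satisfying Conditions 1–3 has*
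$$\mathrm{pr}\{|\tilde\psi_n-\psi_0|\geqslant\gamma(n^{-1/2}+\rho)\}\geqslant1/4 .$$

Corollary 1(a) and Theorem 2 show that $n^{-1/2}+\rho$ is the minimax rate in probability under Conditions 1–3, in the worst case over the fits. Three cases are worth separating.

- If $\epsilon_2=1$, so that the outcome regression may be inconsistent, then $\rho$ is of order $\epsilon_1^2$. This is the quarter-rate requirement of Benkeser et al. (2017).
- If $\epsilon_1=\epsilon_2=n^{-a}$ and $\kappa>0$ is fixed, root-$n$ estimation is possible exactly when $a\geqslant1/8$.
- If $\epsilon_1=\epsilon_2=n^{-a}$ and $\kappa=0$, it is possible exactly when $a\geqslant1/(2\beta+6)$.

The joint density in Condition 3 cannot be dispensed with. At the end of Appendix C we show that, if the true scores may be functions of one another, exactly nondifferential errors of size $\epsilon$ still force an error of order $\epsilon^2$. This is the order of the lower bound of Bonvini et al. (2024).

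## 5. AN EXPLICIT EXAMPLE

Among the treated, let $X_1=5/2+y_1$ and $X_2=1/2+y_2$, where $(y_1,y_2)$ has density $1+y_1y_2$ on $[-1/2,1/2]^2$. Then $p=2/5$. Divide the range of each score into $k\geqslant2$ equal bins, and let $S_j$ be the left endpoint of the bin containing $X_j$. Conditions 1–3 hold for every $\beta$, with $\epsilon_j=1/k$, $\kappa=0$ and $L=1+B^2$. Write $t_j$ for the midpoint of the bin containing $y_j$, and put $v=1/(12k^2)$.

Because both margins are uniform,
$$E_{\rm t}(e_1e_2)=E_{\rm t}(e_1)E_{\rm t}(e_2)+E_{\rm t}(e_1y_1)E_{\rm t}(e_2y_2).\tag{5}$$
The uncorrected estimator therefore has bias $-p\{1/(4k^2)+v^2\}$. Calibration moves each fitted value to the midpoint of its bin and leaves the bias $-pv^2$.

Exact adjustment for both fitted values targets $E\{E(Y\mid A=1,S_1,S_2)\}$, which differs from $\psi_0$ by $-pE_{\rm t}\{\mathrm{cov}_{\rm t}(X_1,X_2\mid S_1,S_2)\}$. A cell has probability $(1+t_1t_2)/k^2$ among the treated, and the covariance within it is $v^2/(1+t_1t_2)^2$. The bias is thus between $-4pv^2/3$ and $-4pv^2/5$, again of order $k^{-4}$.

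Now stretch the calibrated values, replacing $t_j$ by $t_j/(1-k^{-2})$. Since $E_{\rm t}(t_jy_j)=(1-k^{-2})/12$, the error $e_j$ becomes orthogonal to both $1$ and $y_j$, and (5) vanishes. A slightly miscalibrated score removes a bias that exact adjustment cannot.

With $k$ of order $n^a$, the bias is $o(n^{-1/2})$ only for $a>1/4$ without correction, and only for $a>1/8$ after calibration or exact bivariate adjustment. By Corollary 1(c), the proposed interval is asymptotically valid for every $a>0$.

## 6. CONCLUDING REMARKS

The two univariate regressions of Benkeser et al. (2017) contain more information than their two score equations use. When both errors are nondifferential and the true scores are smoothly dependent, they allow inference with two slow learners.

The results have limits. The sharp rate requires known error bounds and a sufficiently large constant $K$, and we have not shown that it can be attained adaptively. The fixed radii of Corollary 1(c) avoid this requirement, but they give up the product bound when Condition 3 fails. When one fit is inconsistent we obtain the optimal rate but no limit distribution. Condition 2 excludes score densities that vanish at the ends of their support. Finally, our analysis is entirely theoretical, and finite-sample performance remains to be studied.

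## APPENDIX A

### *Bounds on the remainder*

In Appendices A and B, $C_0$ denotes a constant depending only on $(B,L,\beta)$ and not on $K$, while $C$ may also depend on $K$. Both may change from line to line. We omit the index $j$ when a statement concerns one pair.

*Proof of Proposition* 1. Put $m_j=\tau(e_j)+\|S_j-X_j\|_{\rm t}\|e_j\|_{\rm t}$. Suppose that $\phi(s,x)$ and its two first partial derivatives are continuous and bounded by one. Then $\chi(s)=\phi(s,s)$ satisfies $\|\chi\|^2_{H^1(J)}\leqslant5B$, and $|\phi(S_j,X_j)-\chi(S_j)|\leqslant|S_j-X_j|$. Hence
$$|E_{\rm t}\{e_j\phi(S_j,X_j)\}|\leqslant(5B)^{1/2}m_j .$$
Apply this with $j=2$ to $c(s_1,x_1,\cdot,\cdot)$ and to its derivatives in $s_1$ and $x_1$. It follows that the function $(s_1,x_1)\mapsto E_{\rm t}\{e_2c(s_1,x_1,S_2,X_2)\}$ and its first partial derivatives are bounded by $(5B)^{1/2}m_2\|c\|_{\rm mix}$. A second application, with $j=1$, gives
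$$|E_\otimes(e_1e_2c)|\leqslant5B\|c\|_{\rm mix}m_1m_2.\tag{A1}$$
This holds for any function $c$ with finite norm, whether or not it is a density. Now use (1). □

The remaining lemmas assume Condition 2 and either version of Condition 1. The latter is used only through the next lemma.

**Lemma A1.** *We have $\|S-X\|_{\rm t}\leqslant\epsilon$ and $\|\phi(S)-\phi(X)\|_{\rm t}\leqslant C_0\epsilon\|\phi'\|_2$ for every $\phi\in H^1(J)$.*

*Proof.* Extend $\phi'$ by zero, and let $\mathcal M\phi'$ be its centred Hardy–Littlewood maximal function. Then
$$|\phi(S)-\phi(X)|\leqslant2|S-X|\,\mathcal M\phi'(X).$$
Square this inequality and condition on $X$. Conditions 1 and 2 and the maximal inequality $\|\mathcal M\phi'\|_2\leqslant C_0\|\phi'\|_2$ (Stein, 1970, Ch. I) give the second claim, and the first is immediate.

Under the alternative condition $BE_{\rm t}|S-X|\leqslant\epsilon^2$, use instead $(S-X)^2\leqslant B|S-X|$ and $\{\phi(S)-\phi(X)\}^2\leqslant|S-X|\,\|\phi'\|_2^2$. □

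By Condition 2, $|I|\geqslant1/L$, and $\|\phi(X)\|_{\rm t}$ is within a factor $L^{1/2}$ of $\|\phi\|_{L^2(I)}$. For $\phi\in H^1(I)$, let $\bar\phi\in H^1(J)$ be its extension by repeated reflection at the endpoints. The $L^2(J)$-norms of $\bar\phi$ and $\bar\phi'$ are at most $C_0$ times the $L^2(I)$-norms of $\phi$ and $\phi'$. Define
$$N(e)=\tau(e)+\epsilon\|e\|_{\rm t},\qquad|e|_{-\ell}=\sup\big[\,|E_{\rm t}\{e\phi(X)\}|:\|\phi\|_{H^\ell(I)}\leqslant1\,\big].$$
Applying Lemma A1 to $\bar\phi$, and then to $\chi\in H^1(J)$, gives
$$|e|_{-1}\leqslant C_0N(e),\qquad\tau(e)\leqslant|e|_{-1}+C_0\epsilon\|e\|_{\rm t}.\tag{A2}$$

**Lemma A2.** *Under Condition 3,*
$$|E_{\rm t}(e_1e_2)|\leqslant C_0N(e_1)\{|e_2|_{-\beta}+\kappa N(e_2)\},$$
*and the same holds with the indices exchanged.*

*Proof.* We have $E_{\rm t}(e_1e_2)=E_\otimes(e_1e_2c_0)+E_\otimes(e_1e_2c_1)$. By (A1), the second term is at most $C_0\kappa N(e_1)N(e_2)$ in absolute value.

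For the first term, let $\phi(x_1)=E_{\rm t}\{e_2c_0(x_1,X_2)\}$. The functions $c_0(x_1,\cdot)$ and $\partial_1c_0(x_1,\cdot)$ have $H^\beta(I_2)$-norm at most $C_0$. Therefore $|\phi|$ and $|\phi'|$ are at most $C_0|e_2|_{-\beta}$, and
$$|E_\otimes(e_1e_2c_0)|=|E_{\rm t}\{e_1\phi(X_1)\}|\leqslant C_0|e_1|_{-1}|e_2|_{-\beta}.$$
Now use (A2). □

The next lemma provides an approximate bridge function. It depends on the distribution of the latent score and is never estimated.

**Lemma A3.** *There is $K\geqslant1$, depending only on $(B,L,\beta)$, and there is $f^*\in\mathcal B(K\epsilon)$, such that $e^*=S+f^*(S)-X$ satisfies*
$$\|e^*\|_{\rm t}\leqslant4\epsilon,\qquad\tau(e^*)\leqslant(K\epsilon)^2/2,\qquad|e^*|_{-\beta}\leqslant C\epsilon^{\beta+1}.$$

*Proof.* Put $h=K\epsilon$. If $h>|I|$, take $f^*=0$. Since $hL>1$, we have
$$\tau(e^*)\leqslant C_0\epsilon\leqslant C_0Lh^2/K,\qquad|e^*|_{-\beta}\leqslant C_0\epsilon\leqslant C_0(KL)^\beta\epsilon^{\beta+1}.$$
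The claims follow for large $K$.

Suppose now that $h\leqslant|I|$. Divide $I$ into equal cells of length between $h/2$ and $h$. Let $\mathcal V$ be the space of continuous functions on $I$ that are polynomials of degree at most $\beta$ on each cell. The standard inverse and interpolation inequalities (Brenner & Scott, 2008, Ch. 4) state that, with norms taken on $I$,
$$\|v'\|_2\leqslant C_0h^{-1}\|v\|_2\quad(v\in\mathcal V),\qquad\inf_{u\in\mathcal V}\|\phi-u\|_2\leqslant C_0h^\ell\|\phi\|_{H^\ell}\quad(\ell=1,\beta).\tag{A3}$$

By Lemma A1 and the first inequality, for large $K$ and all $v\in\mathcal V$,
$$\|\bar v(S)-v(X)\|_{\rm t}\leqslant C_0K^{-1}\|v(X)\|_{\rm t}\leqslant\tfrac12\|v(X)\|_{\rm t}.$$
Thus $E_{\rm t}\{\bar v(S)v(X)\}\geqslant\|v(X)\|_{\rm t}^2/2$, and the bilinear form $E_{\rm t}\{\bar v(S)u(X)\}$ is nonsingular on $\mathcal V$. There is therefore a $v\in\mathcal V$ such that
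$$E_{\rm t}[\{S+\bar v(S)-X\}u(X)]=0\qquad(u\in\mathcal V).\tag{A4}$$

Take $f^*=\bar v$. Putting $u=v$ in (A4) gives $\|v(X)\|_{\rm t}\leqslant2\epsilon$. It follows that
$$\|f^*(S)\|_{\rm t}\leqslant3\epsilon,\qquad\|e^*\|_{\rm t}\leqslant4\epsilon,\qquad\|f^*\|_2\leqslant C_0\epsilon,\qquad\|(f^*)'\|_2\leqslant C_0/K.$$
Hence $f^*\in\mathcal B(K\epsilon)$ for large $K$.

By (A4), any $u\in\mathcal V$ may be subtracted from $\phi$ in the definition of $|e^*|_{-\ell}$. The second inequality in (A3) then yields $|e^*|_{-\ell}\leqslant C_0\epsilon h^\ell$ for $\ell=1,\beta$. The case $\ell=\beta$ is the last claim. The case $\ell=1$, together with (A2), gives $\tau(e^*)\leqslant C_0h^2/K\leqslant h^2/2$ for large $K$. □

## APPENDIX B

### *Behaviour of the saddle-point estimator*

*Proof of Theorem* 1. We first control the sampling error. If $\zeta(O)$ is an element of a separable Hilbert space with $\|\zeta\|\leqslant d$, then independence gives
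$$E\sup_{\|u\|\leqslant1}|(P_n-P_0)\langle\zeta,u\rangle|^2=E\|(P_n-P_0)\zeta\|^2\leqslant d^2/n.\tag{B1}$$

Give $H^1(J)$ the norm defined by $\|u\|_{(r)}^2=r^{-2}\|u\|_2^2+\|u'\|_2^2$. Every $u\in\mathcal B(r)$ has $\|u\|_{(r)}^2\leqslant2$. For $r\leqslant K$ and $x\in J$,
$$u(x)^2\leqslant B^{-1}\|u\|_2^2+2\|u\|_2\|u'\|_2\leqslant Cr\|u\|^2_{(r)}.$$
Point evaluation is thus an inner product with an element of squared norm at most $Cr$. A product of two point evaluations is an inner product in the tensor product space, where norms multiply.

Define
$$\Delta_n=\sup_{f\in\mathcal B(r_1)\times\mathcal B(r_2)}|(P_n-P_0)(D_f-D^*)|,\qquad T_j=\sup_{f_j\in\mathcal B(r_j),\ \|\chi\|_{H^1}\leqslant1}|(P_n-P_0)\{Z_j(f_j)\chi(S_j)\}|.$$
Apply (B1) to each term on the right of
$$D_f-D_{(0,0)}=A(Y-S_2)f_1(S_1)+(1-AS_1)f_2(S_2)-Af_1(S_1)f_2(S_2),$$
$$Z_j(f_j)\chi(S_j)=Z_j(0)\chi(S_j)+Af_j(S_j)\chi(S_j).$$
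The density of the distribution of $W$ relative to its distribution among the treated is at most $B$, so
$$P_0\{(D_{(0,0)}-\psi_0-D^*)^2\}\leqslant C(\epsilon_1^2+\epsilon_2^2).\tag{B2}$$
Together these bounds give $E(\Delta_n^2)\leqslant C(r_1+r_2)/n$ and $E(T_j^2)\leqslant C/n$. By Markov's inequality, the event that $T_j\leqslant r_j^2/2$ for both $j$ has the stated probability. We work on this event.

Let $f_j^*$ be the function in Lemma A3. It belongs to $\mathcal B(r_j)$, and its empirical calibration error is at most $p\tau(e_j^*)+T_j\leqslant r_j^2$. Hence $f_j^*\in\mathcal F_j$, and in particular the set in Step 1 is not empty.

Conversely, every $f_j\in\mathcal F_j$ satisfies $p\tau(e_j)\leqslant3r_j^2/2$. By Lemma A1, it also satisfies
$$\|e_j\|_{\rm t}\leqslant\epsilon_j+\|f_j(X_j)\|_{\rm t}+C_0\epsilon_j\leqslant Cr_j.$$
Thus $N(e_j)\leqslant Cr_j^2$, while Lemma A3 gives $N(e_j^*)\leqslant C\epsilon_j^2$. From (1) and Lemmas A2 and A3,
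$$\sup_{f_1\in\mathcal F_1}|P_0D_{(f_1,f_2^*)}-\psi_0|\leqslant Cr_1^2(\epsilon_2^{\beta+1}+\kappa\epsilon_2^2),$$
$$\sup_{f_2\in\mathcal F_2}|P_0D_{(f_1^*,f_2)}-\psi_0|\leqslant Cr_2^2(\epsilon_1^{\beta+1}+\kappa\epsilon_1^2).$$
Without Condition 3, the Cauchy–Schwarz inequality gives the bounds $Cr_1\epsilon_2$ and $Cr_2\epsilon_1$ instead.

Finally, because $f_1^*\in\mathcal F_1$ and $f_2^*\in\mathcal F_2$,
$$\inf_{f_2\in\mathcal F_2}P_nD_{(f_1^*,f_2)}\leqslant\psi_n\leqslant\sup_{f_1\in\mathcal F_1}P_nD_{(f_1,f_2^*)}.$$
On both sides, substitute
$$P_nD_f=\psi_0+P_nD^*+(P_0D_f-\psi_0)+(P_n-P_0)(D_f-D^*).$$
This proves the theorem. □

*Proof of Corollary* 1. With the radii in (a) or (b),
$$b\leqslant2K^2\rho+2(L+1)M^2n^{-1/2}\max(\epsilon_1,\epsilon_2)^2,$$
and the exceptional probability is at most $C/M^4$. Part (a) follows by choosing $M$ large and applying Chebyshev's inequality to $P_nD^*$ and $\Delta_n$.

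In (b), we have $M\to\infty$, $r_j\to0$ and $b=o(n^{-1/2})$. In (c), Theorem 1 applies for large $n$ with $\epsilon_j=O(n^{-a})$, and $b=O\{n^{-a(\beta+1)}(\log n)^{-2}\}=o(n^{-1/2})$. In both cases the exceptional probability vanishes and $\Delta_n=o_p(n^{-1/2})$, which proves the expansion in (4).

The variable $D^*$ is uniformly bounded. Its variance is at least $\mathrm{var}(X_2)$, which is bounded away from zero because $X_2$ has a density at most $BL$ under $P_0$. Boundedness and (B2) give $\sigma_n^2-P_0(D^{*2})\to0$ in probability. The Lyapunov central limit theorem completes the proof. □

## APPENDIX C

### *Derivation of the lower bound*

*Proof of Theorem* 2. We first reduce the problem to one with latent scores. The device of hiding them in a randomly chosen rough function of the covariates is of the kind used by Robins & Ritov (1997) and Balakrishnan et al. (2023).

Let $\mu$ be a distribution for $(S_1,X_1,S_2,X_2)$ on $[2,3]^2\times[0,1]^2$ with $E_\mu X_1=5/2$, and put $\mathrm d\nu=(2/5)x_1\,\mathrm d\mu$. Draw the four scores from $\nu$. Let $A$ be Bernoulli with mean $1/X_1$. Let $Y$ be Bernoulli with mean $X_2$ if $A=1$, and zero otherwise. The scores then have distribution $\mu$ among the treated, and
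$$E_\nu X_2=\psi(\mu),\qquad\text{where }\psi(\mu)=\tfrac25E_\mu(X_1X_2).$$

Write $S=(S_1,S_2)$, and let $G_\mu$ be the distribution of $(S,A,Y)$. For any set $R$, the probabilities of the events $\{S\in R\}$, $\{S\in R,A=1\}$ and $\{S\in R,A=Y=1\}$ are $2/5$ times
$$E_\mu(X_1;S\in R),\qquad\mu(S\in R),\qquad E_\mu(X_2;S\in R).$$
Hence $G_\mu$ depends only on the distribution of $S$ under $\mu$ and on the two regressions $E_\mu(X_j\mid S)$.

To make the true scores functions of $W$, choose a measurable map $F$ such that $F(s,U)$, for uniform $U$, has the conditional distribution of $(X_1,X_2)$ given $S=s$ under $\nu$. For $\xi\in[0,1)^m$, with entries indexed from zero, let $U_\xi(w)$ be the fractional part of $mw+\xi_{\lfloor mw\rfloor}$. Define $P_{\mu,\xi}$ by taking $(W_1,W_2)=S$ with its distribution under $\nu$, taking $W_3$ uniform and independent of $S$, setting
$$(X_1,X_2)=F\{S,U_\xi(W_3)\},$$
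and drawing $A$ and $Y$ as above. For every $\xi$, the scores have distribution $\mu$ among the treated and $\psi_0=\psi(\mu)$.

Now draw the entries of $\xi$ independently and uniformly. With probability at least $1-n^2/m$, the $n$ observed values of $\lfloor mW_3\rfloor$ are distinct. Given any such values of $W_3$, the variables $U_\xi(W_3)$ are independent and uniform. The mixture of the distributions $P_{\mu,\xi}^n$ is therefore within total variation distance $n^2/m$ of the distribution of $n$ draws from $G_\mu$, each with an independent uniform coordinate appended.

Take $m=8n^2$. Suppose that $\mu$ and $\mu'$ satisfy Conditions 1–3, and that $G_\mu^n$ and $G_{\mu'}^n$ are within total variation distance $1/4$. The two mixtures are then within distance $1/2$. By the two-point testing inequality, any estimator has error at least $|\psi(\mu)-\psi(\mu')|/2$ with probability at least $1/4$ under some $P_{\mu,\xi}$ or $P_{\mu',\xi}$. It remains to construct suitable pairs.

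Write $X_1=5/2+y_1$ and $X_2=1/2+y_2$, and let $k_j=\lceil1/\epsilon_j\rceil\leqslant2/\epsilon_j$. Define a base distribution, with expectation $E_0$, by
$$y_j=t_j+z_j/k_j,\qquad S_j=X_j-z_j/k_j.$$
Here $t_j$ is uniform on the midpoints of $k_j$ equal bins of $[-1/2,1/2]$, and $z_j$ has a symmetric density $q_j$ on $[-1/2,1/2]$ with values in $[1/2,3/2]$. The four variables $t_1,t_2,z_1,z_2$ are independent, and $q_j=1$ unless stated otherwise.

Each $\mu$ below has a density $c$ relative to a base distribution and preserves the distributions of both pairs. Conditions 1 and 2 therefore hold, and
$$\psi(\mu)=\tfrac12+\tfrac25E_\mu(y_1y_2).$$
Put $\theta=(2\pi)^{-\beta}/(LB^2)$. This is small enough for every $c$ below to be positive on the support and to satisfy Condition 3.

(i) Compare $c=1$ with $c=1+\theta n^{-1/2}y_1y_2$. The values of $E_\mu(y_1y_2)$ differ by $\theta n^{-1/2}/144$. The chi-squared divergence between the two distributions $\nu$ is at most $1/(16n)$. By data processing and Pinsker's inequality, $G_\mu^n$ and $G_{\mu'}^n$ are within distance $1/4$.

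(ii) Compare $c=1$ with $c=1+\theta\kappa(x_1-s_1)(x_2-s_2)$. The perturbation is proportional to $z_1z_2$. It is therefore orthogonal to $u(S)$, $y_1u(S)$ and $y_2u(S)$ for every function $u$, so $G_\mu=G_{\mu'}$. The values of $E_\mu(y_1y_2)$ differ by $\theta\kappa/(144k_1^2k_2^2)$.

(iii) Take
$$c=1+\theta k_2^{-\beta}y_1\sin(2\pi z_2).$$
Since $\sin(2\pi z_2)=(-1)^{k_2-1}\sin(2\pi k_2y_2)$, this is a smooth function of $(x_1,x_2)$ alone, and Condition 3 holds with $c_1=0$. Let $\lambda=\theta k_2^{-\beta-1}/(2\pi)$. Using $\int_{-1/2}^{1/2}z\sin(2\pi z)\,\mathrm dz=1/(2\pi)$, we find that for every function $u=u(t_1,t_2)$,
$$E_\mu u=E_0u,\qquad E_\mu(y_1u)=E_0(t_1u),\qquad E_\mu(y_2u)=E_0\{(t_2+\lambda t_1)u\}.$$
None of these depends on $q_1$, so neither does $G_\mu$. However,
$$E_\mu(y_1y_2)=\lambda\{E_0(t_1^2)+k_1^{-2}E_0(z_1^2)\}.$$
Changing $q_1$ from $1$ to $1+\cos(2\pi z)/2$ changes $E_0(z_1^2)$ by $-1/(4\pi^2)$. It therefore changes $\psi(\mu)$ by at least a constant multiple of $\epsilon_1^2\epsilon_2^{\beta+1}$.

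(iv) Exchanging the indices in (iii) gives a separation of order $\epsilon_1^{\beta+1}\epsilon_2^2$.

The largest of the four separations is at least a constant multiple of $n^{-1/2}+\rho$. □

For the remark at the end of § 4, let $\epsilon_1=\epsilon_2=\epsilon$ and $k=\lceil1/\epsilon\rceil$. Take $t_1=t_2$ and $z_1=z_2$, so that $y_1=y_2$. Each fitted score is a function of its true score, so the errors are exactly nondifferential, and Conditions 1 and 2 hold. Changing $q_1$ as in (iii) preserves the distribution of $S$ and the identities $E_\mu(X_j\mid S)=S_j$, but it changes $E_\mu(y_1y_2)$ by $-1/(4\pi^2k^2)$. The same reduction then gives a lower bound of order $\epsilon^2$.
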